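\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\RD}{\mathrm{RD}}
\newcommand{\Bw}{\mathfrak B}
\newcommand{\LS}{\mathrm{LS}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Averaging versus optimization under misspecification:\\ optimality of least squares among proper procedures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We ask whether averaging over a misspecified model can give a better sharp oracle inequality than optimizing over it. A procedure is \emph{proper} if it returns a point of the model, or a distribution on the model over which the loss is averaged. Every usual or fractional posterior is of this kind. First, in Gaussian regression with fixed design, we show that for every closed model the worst-case expected regret of least squares is at most $3.676\ldots$ times that of any proper procedure. This constant is the best possible. With a larger constant, the comparison holds at every confidence level of at least $7/8$. Second, we treat distribution-free regression with random design. For every separable class of functions bounded by $1$, and responses bounded by any $B$ above a universal constant, least squares is minimax in expectation among proper procedures up to a universal factor. For convex classes any $B>1$ suffices, with a factor depending on $B$. In both settings the optimal rate is the largest downward bias of the minimal training error. No entropy condition is imposed and no logarithm is lost. We illustrate the theory in convex regression and density estimation.
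\end{abstract}

\section{Introduction}

When a model is misspecified, a procedure is naturally judged by its \emph{regret}, the amount by which its risk exceeds that of the best element of the model. A bound on the regret is a sharp oracle inequality. Such inequalities are available for least squares over many sets \cite{Bellec,Lecue}. Bhattacharya, Pati and Yang \cite{BPY} derived them for fractional posteriors from a PAC-Bayes bound, with the aim of attaining the minimax regret. They observed that the Bayesian bound involves an average of the empirical process, whereas the frequentist bound involves its supremum. On this basis they suggested that averaging has advantages over optimization.

For well-specified models the advantage is real. Minimum contrast estimators can miss the minimax rate by a power of the sample size \cite{BM}. This happens for least squares over convex sets \cite{Chatterjee,PN}, and in convex regression in dimension five or more \cite{KGGS}. Posteriors with well-chosen priors do not have this defect. Much less is known under misspecification. The general bounds on the minimax regret are stated in terms of entropy \cite{RST}, and they do not determine the rate for a given class. In particular, they do not say whether a posterior can improve on least squares.

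We answer this question for arbitrary classes. The oracle inequalities of \cite{BPY} bound the loss averaged over a posterior that lives on the model. We call any such procedure proper, and show that none improves on the worst-case regret of least squares by more than a constant factor, in two standard settings.

Our first contribution concerns Gaussian regression with fixed design and an arbitrary true mean. The regret of least squares at any point is bounded by a multiple of the regret of any proper competitor, averaged over a Gaussian neighborhood of that point. The best universal multiple is $1/(\sqrt\gamma-1)$, where $\gamma$ is the golden ratio. We also transfer oracle inequalities that hold with high probability.

Our second contribution concerns distribution-free regression with random design and bounded responses. Here the design is itself a source of noise, and an adversary cannot use Gaussian perturbations. We prove that least squares is minimax among proper procedures for every bounded class, convex or not, once the range of the responses is a large enough constant multiple of the range of the class. Some margin between the two ranges is necessary.

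The second result rests on a lower bound that holds for every bounded loss: the minimax proper regret is at least a constant times the downward bias of the minimal empirical risk. For the logarithmic loss, this says that overfitting by maximum likelihood limits the worst-case regret of every posterior on the model.

Notation and tools are collected in \S\ref{sec:prelim}. The main results are in \S\ref{sec:main}, with fixed design in \S\ref{sec:fixed} and independent sampling in \S\ref{sec:iid}. Examples follow in \S\ref{sec:ex}, and \S\ref{sec:proofs} contains the proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and $d(x,K)$ for the distance from $x$ to $K$. The vector $Z$ is standard Gaussian, $\Phi$ is the standard normal distribution function, and $\eps$ is a vector of independent uniform signs. Mutual information is denoted by $I(\cdot\,;\cdot)$. For a measure $P$ we write $Pf=\int f\,dP$, and $\PP_m$ is the empirical measure of $m$ observations. Unless stated otherwise, $C$ is a universal constant that may change from line to line.

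\subsection{Comparison inequalities}
We use four known facts.

\medskip\noindent{\bf (F1)} Let $V,W$ be real random variables with the same finite mean and with quantile functions $q_V,q_W$. If $\int_{1-u}^1q_V\le\int_{1-u}^1q_W$ for all $u\in[0,1]$, then $\E h(V)\le \E h(W)$ for every convex $h$. The same inequality then holds for convex functions of vectors of independent copies \cite[Chapter 3]{SS}.

\medskip\noindent{\bf (F2)} Let $\mathcal V\subset\R^N$ be bounded, let $a:\mathcal V\to\R$ be bounded, and let $h_1,\dots,h_N$ be $L$-Lipschitz. Then \cite{MZ}
\[
\E\sup_{f\in\mathcal V}\Big\{a(f)+\sum_i\eps_ih_i(f_i)\Big\}\le\E\sup_{f\in\mathcal V}\{a(f)+L\ip{\eps}{f}\}.
\]

\noindent{\bf (F3)} If $\PP(Z\in\mathcal A)\ge\Phi(s)$, then $\PP\{d(Z,\mathcal A)\le t\}\ge\Phi(s+t)$ for $t\ge0$ \cite{Borell}.

\medskip\noindent{\bf (F4)} For a finitely supported probability measure $\nu$ on $\R^N$, define
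\[
\Bw(\nu)=\sup\E\ip{\eps}{f},\qquad
\RD_\nu(t)=\inf\Big\{I(f;f')+\E\sum_{i}\min\Big(1,\frac{(f_i-f_i')^2}{t^2}\Big)\Big\}.
\]
The supremum is over couplings of $\eps$ with $f\sim\nu$, and the infimum is over couplings with $f\sim\nu$ and $f'\sim\nu$. There is a universal $A\ge1$ such that
\[
A^{-1}\Bw(\nu)\le\int_0^\infty\RD_\nu(t)\,dt\le A\,\Bw(\nu).
\]
This is Theorem 2.1 of the preprint of Liu and Zadik \cite{LZ}, a distributional form of the Bernoulli theorem of Bednorz and Lata{\l}a \cite{BL}. It is needed only for Theorem \ref{thm:random}(a).

\section{Optimality of least squares among proper procedures}\label{sec:main}

\subsection{Background}
A \emph{proper procedure} $Q$ assigns to the data a probability measure on the model, and its loss is averaged over this measure. We allow $Q$ to use auxiliary randomness. The definition covers estimators with values in the model, and Gibbs or fractional posteriors with any prior on the model. The prior and the fractional power may be chosen from the data. If the model is closed and convex, it covers posterior means too. Posterior means in nonconvex models are not covered. Indeed, leaving a finite model is known to improve the rate \cite{JRT}.

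\paragraph{Gaussian observations with fixed design:}
We observe $Y=\mu+Z$, where $\mu\in\R^n$ is arbitrary. Other noise levels reduce to this one by scaling. The model is a nonempty closed set $K\subset\R^n$. Put
\[
r(\theta,\mu)=\|\theta-\mu\|^2-d^2(\mu,K),\qquad r_Q(\mu)=\int r(\theta,\mu)\,Q(d\theta\mid Y),\qquad \mathcal E_Q(\mu)=\E_\mu r_Q(\mu).
\]
The subscript $\LS$ refers to any measurable choice of a point of $K$ nearest to $Y$. The minimax proper regret and the \emph{training bias} are
\[
\mathcal R(K)=\inf_Q\sup_\mu\mathcal E_Q(\mu),\qquad
\Omega(K)=\sup_\mu\Big\{\min_{\theta\in K}\E_\mu\|Y-\theta\|^2-\E_\mu\min_{\theta\in K}\|Y-\theta\|^2\Big\}.
\]

\paragraph{Independent and identically distributed observations:}
We observe $n$ independent draws from $P$, and $\ell_\theta(z)$, $\theta\in\Theta$, is a bounded and jointly measurable loss. To make suprema measurable we assume that the class is \emph{separable}: each of its elements is a pointwise limit of a sequence from one countable subclass. Put
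\[
\mathcal E_Q(P)=\E\int P\ell_\theta\,Q(d\theta\mid\text{data})-\inf_\theta P\ell_\theta,\qquad
\Omega_m(P)=\inf_\theta P\ell_\theta-\E\inf_\theta\PP_m\ell_\theta .
\]
The training bias $\Omega_m(P)$ is nonnegative. It is nonincreasing in $m$, because $\PP_{m+1}$ is the average of its leave-one-out versions.

\subsection{Fixed design}\label{sec:fixed}
Let $\gamma=(1+\sqrt5)/2$ and $\kappa=1/(\sqrt\gamma-1)=3.676\ldots$.

\begin{theorem}[Optimality in expectation]\label{thm:fixed}
For every nonempty closed $K\subset\R^n$, every proper procedure $Q$ and every $\mu\in\R^n$,
\begin{equation}\label{eq:pointwise}
\mathcal E_{\LS}(\mu)\le\kappa\,\E\,\mathcal E_Q(\mu+\sqrt\gamma\,Z).
\end{equation}
Moreover,
\begin{equation}\label{eq:minimax}
\kappa^{-1}\Omega(K)\le\mathcal R(K)\le\sup_\mu\mathcal E_{\LS}(\mu)\le\min\{\kappa\,\mathcal R(K),\,3\,\Omega(K)\}.
\end{equation}
No constant smaller than $\kappa$ makes $\sup_\mu\mathcal E_{\LS}(\mu)\le\kappa\,\mathcal R(K)$ valid for all $n$ and all closed $K$.
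\end{theorem}

Bayesian oracle inequalities are often stated with high probability. They also pass to least squares, at the same confidence level.

\begin{theorem}[Optimality in deviation]\label{thm:deviation}
Let $K\subset\R^n$ be nonempty and closed, and let $0<\delta\le1/8$ and $\rho\ge0$. Suppose that some proper procedure satisfies $\PP_\mu\{r_Q(\mu)>\rho\}\le\delta$ for all $\mu\in\R^n$. Then $\Omega(K)\le C\rho$, and
\[
\PP_\mu\{r_{\LS}(\mu)>C\rho\}\le\delta\qquad\text{for all }\mu\in\R^n .
\]
\end{theorem}

\noindent The competitor may be tuned to $\delta$ and to the noise level. Least squares uses neither.

\paragraph{Implications for Bayesian oracle inequalities.}
Any sharp oracle inequality for a posterior on $K$, with a remainder that is uniform in the truth, holds for least squares with a constant multiple of that remainder. In the other direction, suppose that least squares has large risk at some $\mu\in K$. A posterior may do much better at $\mu$. By \eqref{eq:pointwise}, however, it must incur a regret of the same order at truths that differ from $\mu$ by about the noise level in each coordinate. Thus a lower bound for the least squares estimator is a minimax lower bound for all proper procedures.

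\subsection{Independent sampling and random design}\label{sec:iid}
We start with a lower bound for a general loss. Draw $\zeta_1,\dots,\zeta_m$ from $P$ and standard exponential variables $w_1,\dots,w_m$, all independently, and let
\[
P^\star=\sum_{i=1}^m w_i\delta_{\zeta_i}\Big/\sum_{i=1}^mw_i .
\]
This is the Bayesian bootstrap \cite{Rubin} of a sample that is hidden from the statistician. We use its law as a prior on the truth.

\begin{theorem}[Lower bound for a general loss]\label{thm:lower}
For every $k\ge1$ there is $c(k)>0$, depending on $k$ alone, with the following property. Let $m\ge2$ and $n\le km$. For every bounded separable loss class, every $P$, and every proper procedure $Q$ based on $n$ observations,
\[
\E\,\mathcal E_Q(P^\star)\ge c(k)\,\Omega_m(P).
\]
\end{theorem}

Now let $\mathcal F$ be a nonempty separable class of functions from a measurable space $\mathcal X$ to $[-1,1]$, and let $\ell_f(x,y)=\{y-f(x)\}^2$. Let $\mathcal P_B$ be the set of all distributions on $\mathcal X\times[-B,B]$. For procedures based on $n$ observations, define
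\[
\mathcal R_n=\inf_Q\sup_{P\in\mathcal P_B}\mathcal E_Q(P),\qquad \Omega_n=\sup_{P\in\mathcal P_B}\Omega_n(P).
\]

\begin{theorem}[Optimality with random design]\label{thm:random}
There is a universal constant $B_0$ for which the following holds. Let $n\ge2$, and assume that
\begin{enumerate}
\item[(a)] $\mathcal F$ is arbitrary and $B\ge B_0$, or
\item[(b)] $\mathcal F$ is convex and $B>1$.
\end{enumerate}
Then $C^{-1}\Omega_n\le\mathcal R_n\le C\,\Omega_n$, and every measurable empirical risk minimizer $\widehat f$ satisfies
\[
\sup_{P\in\mathcal P_B}\mathcal E_{\widehat f}(P)\le C\,\mathcal R_n .
\]
The constant $C$ is universal in case (a), and depends only on $B$ in case (b). If $\widehat f$ minimizes the empirical risk only to within $\eta$, the bound increases by $2\eta$.
\end{theorem}

The conclusion fails for $B=1$, even for convex classes. Let $\mathcal X$ have $2n$ points, and let $\mathcal F$ consist of all functions with values in $[1-\tau,1]$, where $0<\tau\le1$. The constant $1-\tau$ always has regret at most $\tau^2$. If $X$ is uniform and $Y\equiv-1$, the empirical risk minimizer that equals $1$ off the sample has regret at least $\tau$. Our value of $B_0$ is large, and we do not know whether (a) extends to all $B>1$.

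\paragraph{Comparisons with previous work:}
The closest general optimality property of least squares is due to Chatterjee \cite{Chatterjee}. He proved that, for convex $K$ and $\mu\in K$, no estimator improves on it by more than a constant factor at \emph{every} point; see also \cite{CGZ,KPR}. That property does not bound the worst-case risk, and the same paper shows that least squares need not be minimax. Theorem \ref{thm:fixed} compares worst cases and needs no convexity. In exchange it allows misspecified truths and only proper competitors.

With random design, optimality of least squares is known for particular classes, such as linear models \cite{Mourtada} and worst-case convex hulls \cite{Lecue}. Lower bounds for proper procedures are known for nonconvex and finite classes \cite{LBW,JRT}. To our knowledge, Theorem \ref{thm:random} is the first result for the squared loss in which the upper and lower bounds match for each class.

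The closest predecessor of Theorem \ref{thm:lower} is a lemma of Shalev-Shwartz, Shamir, Srebro and Sridharan \cite{SSSS}. It shows that the minimal empirical risk is consistent in every learnable problem. Their argument uses a subsample of size $o(\sqrt n)$ and so loses a power in the rate, whereas ours loses a constant. They also give learnable problems in which empirical risk minimization fails, so Theorem \ref{thm:random} cannot extend to every loss.

\section{Examples}\label{sec:ex}

\subsection{Convex regression}
Let $x_1,\dots,x_n$ be the centers of the $n=L^d$ cells of a regular grid on $[0,1]^d$. Let $K_n$ be the set of vectors $(f(x_i))_{i\le n}$ with $f$ convex and $1$-Lipschitz. In the well-specified model, the minimax risk per observation is of order $n^{-4/(d+4)}$; see \cite{KGGS}.

\begin{corollary}\label{cor:convex}
For $d\ge5$, $\mathcal R(K_n)/n$ is of exact order $n^{-2/d}$, with constants depending on $d$, and least squares attains this order. If a proper procedure satisfies $\PP_\mu\{r_Q(\mu)/n\le\rho_n\}\ge7/8$ for all $\mu$, then $\rho_n\ge c_d\,n^{-2/d}$ for some $c_d>0$.
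\end{corollary}

Theorem 4.2 of the preprint \cite{BPY} states a sharp oracle inequality for convex regression with remainder $n^{-4/(d+4)}$, up to logarithms, in every dimension. Its proof uses the prior mass of a ball of radius $\eps_n$, although the Kullback--Leibler neighborhood is only shown to contain a ball of radius of order $\eps_n^2$. By the corollary, for $d\ge5$ no prior on the class can deliver that remainder uniformly in the truth. This is not a formal contradiction, since the prior in \cite{BPY} is not confined to the Lipschitz class and the constant there may depend on the truth.

\subsection{Density estimation}
Take $\ell_\theta=-\log p_\theta$. The regret is then the excess Kullback--Leibler risk, and it is defined whether or not $P$ has a density. If $\theta^*$ minimizes $P\ell_\theta$, then
\[
n\,\Omega_n(P)=\E\sup_\theta\sum_{i=1}^n\log\frac{p_\theta}{p_{\theta^*}}(X_i).
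\]
So the expected maximal log-likelihood ratio bounds the minimax proper regret from below.

\begin{corollary}\label{cor:density}
Let $0<\beta\le1$, and let the model consist of all densities $p:[0,1]^d\to[1/2,2]$ with $|p(x)-p(y)|\le\|x-y\|^\beta$. For $n\ge2$, every proper procedure has regret at least $c_{d,\beta}\,n^{-\beta/d}$ under some distribution on $[0,1]^d$, where $c_{d,\beta}>0$.
\end{corollary}

For $\beta<d/2$ this is slower than the well-specified rate $n^{-2\beta/(2\beta+d)}$. A slow rate of this type was found for minimum contrast estimators in \cite{BM}. Under misspecification no posterior on the model avoids it.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:fixed}}
Let $\varphi(x)=\max_{\theta\in K}\{2\ip x\theta-\|\theta\|^2\}=\|x\|^2-d^2(x,K)$. Fix $x\in\R^n$ and a nearest point $\theta_x\in K$. Define
\[
g_\theta(v)=2\ip v{\theta-\theta_x}-r(\theta,x),\qquad
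\psi(v)=\max_{\theta\in K}g_\theta(v)=\varphi(x+v)-\varphi(x)-2\ip v{\theta_x}.
\]
The function $\psi$ is convex and nonnegative, vanishes at $0$, and grows at most quadratically. Expanding the squares gives
\begin{equation}\label{eq:identity}
r(\theta,x+v)=\psi(v)-g_\theta(v),\qquad
\Omega(K)=\sup_x\{\E\varphi(x+Z)-\varphi(x)\}=\sup_x\E\psi(Z).
\end{equation}
If $Y=x+Z$, the least squares estimator $\widehat\theta$ satisfies $g_{\widehat\theta}(Z)=\psi(Z)$. Hence, for $a>1$,
\begin{equation}\label{eq:LS}
\psi(aZ)\ge g_{\widehat\theta}(aZ)=a\,\psi(Z)+(a-1)\,r(\widehat\theta,x).
\end{equation}

Now let the truth be $x+V$ with $V\sim N(0,\gamma I_n)$, and put $\bar V=\E(V\mid Y)$. Since $\gamma^2=1+\gamma$, the vector $\bar V$ is standard Gaussian. As $g_\theta$ is affine, for every $\theta\in K$,
\[
\E\{r(\theta,x+V)\mid Y\}=\E\{\psi(V)\mid Y\}-g_\theta(\bar V)\ge\E\{\psi(V)\mid Y\}-\psi(\bar V).
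\]
Integrating with respect to $Q$ and then using \eqref{eq:LS}, we obtain
\[
\E\,\mathcal E_Q(x+V)\ge\E\psi(\sqrt\gamma Z)-\E\psi(Z)\ge(\sqrt\gamma-1)\{\E\psi(Z)+\mathcal E_{\LS}(x)\}.
\]
This proves \eqref{eq:pointwise}, and all of \eqref{eq:minimax} except the bound by $3\,\Omega(K)$. For that bound, write $2Z$ in law as a sum of four independent copies of $Z$. Then $\E\psi(2Z)\le\E\psi(Z)+3\,\Omega(K)$ by \eqref{eq:identity}, and we apply \eqref{eq:LS} with $a=2$.

\emph{Sharpness.} Fix $\lambda\in(0,1)$ and let $K=\{0\}\cup\{\theta:\|\theta\|=2\lambda\sqrt n\}$. Least squares selects a point of the sphere when $\|Y\|>\lambda\sqrt n$. Therefore $\mathcal E_{\LS}(0)/(4\lambda n)\to\lambda$ as $n\to\infty$.

Let $Q$ return $2\lambda\sqrt n\,Y/\|Y\|$ on the event $G=\{\|Y\|^2>(1+\gamma)n\}$, and $0$ otherwise. With $s=\|\mu\|^2/n$,
\begin{equation}\label{eq:sharp}
\frac{r_Q(\mu)}{4\lambda n}=(\sqrt s-\lambda)_+-1_G\Big(\frac{\ip\mu Y}{\sqrt n\,\|Y\|}-\lambda\Big).
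\end{equation}
Consider a sequence of truths along which $s$ converges to some $s_\infty\in[0,\infty]$.

Suppose that $s_\infty<\infty$. Then \eqref{eq:sharp} is bounded. In probability, $\|Y\|^2/n\to1+s_\infty$ and the ratio inside the last bracket tends to $s_\infty/\sqrt{1+s_\infty}$. The event $G^c$ contributes in the limit only if $s_\infty\le\gamma$, and the limiting value on it is at most $\sqrt\gamma-\lambda$. The event $G$ contributes only if $s_\infty\ge\gamma$, and the limiting value on it is $h(s_\infty)$, where $h(s)=\sqrt s-s/\sqrt{1+s}$. Substituting $\sqrt s=\sinh u$ gives $h=e^{-u}\tanh u$, which decreases when $s(1+s)>1$. Thus $h(s_\infty)\le h(\gamma)=\sqrt\gamma-1$.

Suppose that $s_\infty=\infty$. The unit vectors in the directions of $Y$ and $\mu$ are within $2\|Z\|/\|\mu\|$ of each other, so $\|\mu\|-\ip\mu Y/\|Y\|\le2\|Z\|^2/\|\mu\|$. Also $\PP(G^c)\le(\sqrt s-2)^{-2}$ for $s>4$, by Markov's inequality. The mean of \eqref{eq:sharp} is then at most $2/\sqrt s+\sqrt s\,(\sqrt s-2)^{-2}$, which tends to zero.

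It follows that $\limsup_n\mathcal R(K)/(4\lambda n)\le\sqrt\gamma-\lambda$. The best universal constant is therefore at least $\lambda/(\sqrt\gamma-\lambda)$, which tends to $\kappa$ as $\lambda\uparrow1$.\qed

\subsection{Proof of Theorem \ref{thm:deviation}}
Let $z=\Phi^{-1}(1-\delta)$, so that $z>1$, and define
\[
\omega(t)=\sup_{x\in\R^n,\ \|u\|\le t}\{\varphi(x+u)+\varphi(x-u)-2\varphi(x)\}.
\]
For every $\theta\in K$, the sum $r(\theta,x+u)+r(\theta,x-u)$ is at least the second difference in braces. If $\|u\|<z$, the total variation distance between $\PP_{x+u}$ and $\PP_{x-u}$ is less than $1-2\delta$. The events $\{r_Q(x+u)\le\rho\}$ and $\{r_Q(x-u)\le\rho\}$ must then intersect. By continuity of $\varphi$, we get $\omega(z)\le2\rho$. A second difference with step $ju$ is a sum of $j^2$ second differences with step $u$, so
\begin{equation}\label{eq:omega}
\omega(t)\le2\rho\,(1+t/z)^2,\qquad t\ge0 .
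\end{equation}

Fix $x$ and define $\psi$ as before. Note that $\psi(v)\le\psi(v)+\psi(-v)\le\omega(\|v\|)$. Choose $\xi$ with $\PP\{\psi(4Z)\le\xi\}\ge1/8$ and $\PP\{\psi(4Z)\ge\xi\}\ge7/8$. Let $D(v)$ be the distance from $v$ to the closed set $\{v':\psi(4v')\le\xi\}$. By (F3), $\PP\{D(Z)>2z\}\le\delta$ and $\E D^2(Z)\le C$. Splitting $v$ into its nearest point in that set and a remainder, convexity gives
\begin{equation}\label{eq:split}
\psi(4cv)\le c\,\xi+(1-c)\,\omega\Big(\frac{4cD(v)}{1-c}\Big),\qquad 0<c<1 .
\end{equation}

We claim that $\xi\le C\rho$. Let the truth be $x+V$ with $V\sim N(0,16I_n)$. Then $\bar V=\E(V\mid Y)=4cZ'$, where $c=4/\sqrt{17}$ and $Z'$ is standard Gaussian. Let $\bar\theta$ be the mean of $Q(\cdot\mid Y)$, with $\bar\theta=\theta_x$ if its second moment is infinite. The vector $V-\bar V$ is symmetric and independent of $\bar\theta$. Hence the three events
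\[
\psi(V)\ge\xi,\qquad D(Z')\le2z,\qquad \ip{V-\bar V}{\bar\theta-\theta_x}\le0
\]
hold together with probability at least $1/2-1/8-\delta>\delta$. Their intersection therefore meets $\{r_Q(x+V)\le\rho\}$. At a common outcome, \eqref{eq:identity} and \eqref{eq:split} give
\[
\rho\ge\psi(V)-\psi(\bar V)-2\ip{V-\bar V}{\bar\theta-\theta_x}\ge(1-c)\Big\{\xi-\omega\Big(\frac{8cz}{1-c}\Big)\Big\}.
\]
The claim follows from \eqref{eq:omega}.

Finally, \eqref{eq:LS} with $a=2$ and \eqref{eq:split} with $c=1/2$ show that, when $Y=x+Z$,
\[
r_{\LS}(x)+2\psi(Z)\le\psi(2Z)\le\xi/2+\rho\,\{1+4D(Z)/z\}^2 .
\]
The right side is at most $C\rho$ on $\{D(Z)\le2z\}$, and its mean is at most $C\rho$. Both assertions follow.\qed

\subsection{Proof of Theorem \ref{thm:lower}}
Subtracting a constant from the loss, we may assume that $\inf_\theta P\ell_\theta=0$. For a finite measure $\nu$ put $\Psi(\nu)=\sup_\theta(-\nu\ell_\theta)$. This functional is subadditive and positively homogeneous, and $\Psi(P)=0$.

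Let $W=\sum_iw_i\delta_{\zeta_i}$, $S=\sum_iw_i$ and $U=\E\Psi(W)$. Since $S$ is independent of $P^\star=W/S$, we have $\E\Psi(P^\star)=U/m$. Jensen's inequality in the weights gives $U\ge m\,\Omega_m(P)$.

Fix $p\in(0,1/2]$ and let $q=1-p$. Given all the $w_i$ and $\zeta_i$, draw independent Poisson counts $J_i$ with means $w_iq/p$. Then $\PP(J_i=j)=pq^j$ and $\E(w_i\mid J_i)=p(1+J_i)$. Let $\mathcal G$ be generated by the counts and by those $\zeta_i$ for which $J_i\ge1$. We have
\[
\bar W:=\E(W\mid\mathcal G)=\sum_{i:J_i\ge1}p(1+J_i)\,\delta_{\zeta_i}+\sum_{i:J_i=0}p\,P .
\]

\emph{Step 1: conditioning loses a fixed fraction of $U$.} Let $\lambda=-\log q$ and $a=(1+p)/(1+\lambda)$. Since $p+p^2/2\le\lambda\le1$, we have $1-a\ge p^2/4$. We show that
\begin{equation}\label{eq:contract}
\E\Psi(\bar W)\le aU .
\end{equation}
Let $V_i=p(1+J_i)$ if $J_i\ge1$, and $V_i=v_0:=\E(aw_1\mid w_1<\lambda)$ if $J_i=0$. For $j\ge1$, the events $\{J_1\ge j\}$ and $\{w_1\ge\lambda j\}$ both have probability $q^j$. Moreover,
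\[
\E(V_1;\,J_1\ge j)=q^j(1+pj)\le aq^j(1+\lambda j)=\E(aw_1;\,w_1\ge\lambda j),
\]
with equality for $j=1$. Thus $\E V_1=a$. Since $a\le1=\E\,p(1+J_1)$, we get $v_0\le p$, and so $V_1$ is increasing in $J_1$.

The integrated upper quantile function of $V_1$ is linear between the points $q^j$, $j\ge0$, and that of $aw_1$ is concave. The last display compares them at those points. Hence (F1) applies to $V_1$ and $aw_1$.

The measure $\bar W$ equals $\E(\sum_iV_i\delta_{\zeta_i}\mid\mathcal G)$ plus a nonnegative multiple of $P$. The $V_i$ are independent of the $\zeta_i$. By subadditivity, Jensen's inequality and (F1),
\[
\E\Psi(\bar W)\le\E\Psi\Big(\sum_iV_i\delta_{\zeta_i}\Big)\le\E\Psi(aW)=aU .
\]

\emph{Step 2: simulating the procedure.} Fix $\eta>0$ and $\theta_0$ with $P\ell_{\theta_0}\le\eta$, and let $J=\sum_iJ_i$. Define a rule $\widetilde Q$ as follows. If $J<n$, return $\theta_0$. Otherwise, list each $\zeta_i$ exactly $J_i$ times, order the list at random, and apply $Q$ to the first $n$ entries. Given the weights, the atoms and $J$, these entries are independent draws from $P^\star$.

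The rule depends only on $\mathcal G$ and on independent randomness, and $\E(W\ell_\theta\mid\mathcal G)\ge-\Psi(\bar W)$ for all $\theta$. By \eqref{eq:contract},
\[
(1-a)U\le\E\int\{\Psi(W)+W\ell_\theta\}\,d\widetilde Q=\E\Big[S\int\big\{P^\star\ell_\theta-\inf_{\theta'}P^\star\ell_{\theta'}\big\}\,d\widetilde Q\Big].
\]
The pair $(S,J)$ is independent of $P^\star$, and $\E P^\star=P$. With $\tau=\E(S;\,J<n)/m$, the right side is therefore at most
\[
m\,\E\,\mathcal E_Q(P^\star)+\tau\,(U+m\eta).
\]

Weighting by $S/m$ turns the Gamma$(m)$ law into the Gamma$(m+1)$ law. So $\tau$ is the probability that a sum of $m+1$ independent copies of $J_1$ is less than $n$. Equivalently,
\[
\tau=\PP\{\mathrm{Bin}(n+m,p)\ge m+1\}\le\binom{n+m}{m+1}p^{m+1}\le\{e(k+1)p\}^{m+1}.
\]
Take $p=\{2e(k+1)\}^{-3}$. As $m\ge2$, we get $\tau\le p^2/8$. Letting $\eta\downarrow0$ gives
\[
\E\,\mathcal E_Q(P^\star)\ge(1-a-\tau)\,U/m\ge(p^2/8)\,\Omega_m(P).
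\]
This proves the theorem with $c(k)=p^2/8$.\qed

\subsection{A subsampling inequality}
Symmetrization bounds the regret of least squares by a sign process. The amplitude of that process is larger, by a constant factor, than any that distributions in $\mathcal P_B$ can produce. For a convex class the factor is removed by rescaling. In general we recover it from a smaller sample, in which fluctuations are larger. The next lemma shows that this works, apart from a local term.

\begin{lemma}\label{lem:sub}
Let $\mathcal V\subset[-1,1]^N$, let $\nu$ be a finitely supported probability measure on $\mathcal V$, and let $1\le m\le N$. Let $T$ be a random element with finitely many values, which determines independent uniform indices $I_1,\dots,I_m\in\{1,\dots,N\}$. Suppose that maps $v^T:\mathcal V\to\R^m$ satisfy
\[
|v^T_j(f)-v^T_j(g)|\ge|f_{I_j}-g_{I_j}|\qquad\text{for all }f,g\in\mathcal V\text{ and }j\le m,
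\]
and let $\nu_T$ be the image of $\nu$ under $v^T$. Put $u=\sqrt{2N/m}$, $\lambda=(32A^5u)^{-1}$ and
\[
\Lambda=\sup_{g\in\mathcal V}\E\sup_{f\in\mathcal V}\{\ip\eps{f-g}-\lambda\|f-g\|^2\}.
\]
Then $\Bw(\nu)\le2A^2\{\Lambda+u\,\E\Bw(\nu_T)\}$.
\end{lemma}

\begin{proof}
We split the integral in (F4) at $2u$. Optimal couplings exist by compactness.

\emph{Large scales.} Let $t\ge2$. For each value of $T$, take an optimal coupling for $\RD_{\nu_T}(t)$. Lift it to a pair $(f,f')$ by drawing the two preimages independently from the corresponding conditional laws of $\nu$. This preserves mutual information. Since $|f_i-f_i'|\le2\le t$,
\[
\E\,\RD_{\nu_T}(t)\ge I(f;f'\mid T)+t^{-2}\,\E\sum_j(f_{I_j}-f'_{I_j})^2 .
\]
Each of $f$ and $f'$ has law $\nu$ and is independent of $T$. Therefore $I(f;f'\mid T)=I(f;f')+I(T;(f,f'))$. For fixed $f,f'$, the inequality $e^{-x}\le1-x/2$ on $[0,1]$ gives
\[
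-\log\E\exp\Big\{-t^{-2}\sum_j(f_{I_j}-f'_{I_j})^2\Big\}\ge\frac{m\|f-f'\|^2}{2Nt^2}=\frac{\|f-f'\|^2}{u^2t^2}.
\]
Applying the variational formula for relative entropy to the law of $T$ given $(f,f')$, we obtain
\[
\E\,\RD_{\nu_T}(t)\ge I(f;f')+\frac{\E\|f-f'\|^2}{u^2t^2}\ge\RD_\nu(ut).
\]
Integration over $t\ge2$ and (F4) yield
\begin{equation}\label{eq:large}
\int_{2u}^\infty\RD_\nu(t)\,dt\le uA\,\E\Bw(\nu_T).
\end{equation}

\emph{Small scales.} Write $\beta=\Bw(\nu)$ and $t_1=8A^2u$. Since $\RD_\nu$ is nonincreasing, (F4) gives $\RD_\nu(t_1)\le A\beta/t_1$. As $t_1\ge2$, an optimal coupling $(f,g)$ at $t_1$ satisfies
\[
I(f;g)\le A\beta/t_1,\qquad \E\|f-g\|^2\le A\beta t_1 .
\]
Let $\nu_g$ be the law of $f$ given $g$. Given $g$, couple $f$ and $f'$ optimally for $\RD_{\nu_g}(t)$. Since $I(f;f')\le I(f;g)+I(f;f'\mid g)$, we get
\[
\RD_\nu(t)\le I(f;g)+\E\,\RD_{\nu_g}(t),\qquad t>0 .
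\]
The definition of $\Lambda$ gives $\Bw(\nu_g)\le\Lambda+\lambda\,\E(\|f-g\|^2\mid g)$. Using (F4) again,
\begin{equation}\label{eq:small}
\int_0^{2u}\RD_\nu(t)\,dt\le\frac{2uA\beta}{t_1}+A(\Lambda+\lambda A\beta t_1)=\frac{\beta}{2A}+A\Lambda .
\end{equation}
The left sides of \eqref{eq:large} and \eqref{eq:small} add up to at least $\beta/A$. Rearranging proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:random}}
Put $N=2n$ and $b=B-1$. Let $\widehat f$ minimize the empirical risk to within $\eta\ge0$. By separability, a measurable choice exists for each $\eta>0$, so the bounds below also apply to $\mathcal R_n$.

\emph{Step 1: symmetrization.} This step adapts the offset symmetrization of \cite{LRS}. Add an independent sample of size $n$, and let $\PP_N$ be the empirical measure of all the points $z_i=(x_i,y_i)$. Define
\[
e(f)=\PP_N\ell_f-\inf_{g}\PP_N\ell_g,\qquad D(f)=(\PP_N-\PP_n)\ell_f .
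\]
Evaluating $\widehat f$ on the second sample and using $\Omega_N(P)\ge0$, we get $\mathcal E_{\widehat f}(P)\le\E\{e(\widehat f)+D(\widehat f)\}$. Since $\Omega_n(P)\ge\Omega_N(P)$, we also have $\E\{e(\widehat f)-D(\widehat f)\}\le\eta$. Hence
\[
\mathcal E_{\widehat f}(P)\le\E\sup_f\{3D(f)-e(f)\}+2\eta .
\]
Exchanging $z_j$ and $z_{n+j}$ leaves $e$ unchanged. We may therefore replace $D(f)$ by $N^{-1}\sum_{j\le n}\eps_j\{\ell_f(z_{n+j})-\ell_f(z_j)\}$. Separate the two samples by convexity, and restore the missing terms by Jensen's inequality. The expected supremum is then at most
\[
\E\sup_f\Big\{\frac6N\sum_{i\le N}\eps_i\ell_f(z_i)-e(f)\Big\}.
\]
Identify $f$ with the vector $(f(x_i))_{i\le N}$, and let $\mathcal V$ be the set of these vectors. The loss is $4B$-Lipschitz in $f(x)$, so (F2) gives
\begin{equation}\label{eq:H}
\mathcal E_{\widehat f}(P)\le\sup_{z_1,\dots,z_N}H+2\eta,\qquad H=\E\sup_{f\in\mathcal V}\Big\{\frac{24B}{N}\ip\eps f-e(f)\Big\}.
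\end{equation}
We now fix $z_1,\dots,z_N$ and bound $H$.

\emph{Step 2: a local bound.} For any $N$ design points and any $g\in\mathcal V$, we claim that
\begin{equation}\label{eq:local}
\E\sup_{f\in\mathcal V}\{b\ip\eps{f-g}-\|f-g\|^2\}\le N\,\Omega_N .
\end{equation}
Let $P\in\mathcal P_B$ be the law of $(x_I,g_I+b\,\eps_1)$, with $I$ a uniform index. Then $g$ minimizes the risk. Writing $h=f-g$,
\[
N\,\Omega_N(P)=\E\sup_f\sum_{j\le N}(2b\,\eps_jh_{I_j}-h_{I_j}^2).
\]
Let $\sigma_i$ be the sign $\eps_j$ at the first $j$ with $I_j=i$, or an independent sign if there is no such $j$. The vector $\sigma$ is uniform and independent of the indices. Given $\sigma$, the sum has mean $2b\,p_N\ip\sigma h-\|h\|^2$, where $p_N=1-(1-1/N)^N\ge1/2$. The function $s\mapsto\E\sup_f\{s\ip\sigma h-\|h\|^2\}$ is even and convex, hence nondecreasing for $s\ge0$. Jensen's inequality now gives \eqref{eq:local}. By continuity it also holds for the closure of $\mathcal V$.

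\emph{Step 3: convex classes.} Let $g$ be the projection of $(y_i)_{i\le N}$ onto the closure of $\mathcal V$, which is convex. Then $e(f)\ge\|f-g\|^2/N$. Put $s=b/(24B)$ and $h=s(f-g)$. The point $g+h$ lies in the closure of $\mathcal V$, and
\[
24B\ip\eps{f-g}-\|f-g\|^2=s^{-2}\{b\ip\eps h-\|h\|^2\}.
\]
By \eqref{eq:local}, $H\le s^{-2}\Omega_N\le s^{-2}\Omega_n$. If $P\in\mathcal P_B$ then $P^\star\in\mathcal P_B$, so Theorem \ref{thm:lower} gives $\Omega_n\le C\mathcal R_n$. Together with \eqref{eq:H}, this proves (b).

\emph{Step 4: a bound from a smaller sample.} Let $\nu$ be finitely supported on $\mathcal V$, let $\Delta=\int e\,d\nu$, and let $m\le N$. Let $\widetilde P\in\mathcal P_B$ be the law of $(x_I,Y)$, where $I$ is uniform and $Y\in\{-B,B\}$ has conditional mean $y_I$. Put $\bar\ell_f=\ell_f-\inf_g\widetilde P\ell_g$, so that $\widetilde P\bar\ell_f=e(f)$.

Let $T$ consist of $m$ independent draws $\zeta_j$ from $\widetilde P$, together with their indices $I_j$. Define $v^T_j(f)=\ell_f(\zeta_j)/(2b)$. Since the responses equal $\pm B$, these maps satisfy the hypothesis of Lemma \ref{lem:sub}.

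Given $T$, couple $f\sim\nu$ with $\eps$ so as to attain $\Bw(\nu_T)$. Each of $f$ and $\eps$ is then independent of $T$. Let $\zeta_j'$ be further draws from $\widetilde P$, independent of everything else. Choosing $\zeta_j$ when $\eps_j=-1$ and $\zeta_j'$ otherwise produces $m$ independent draws from $\widetilde P$. Hence
\begin{equation}\label{eq:subsample}
m\,\Omega_m\ge-\E\sum_{j\le m}\Big\{\frac{1-\eps_j}2\,\bar\ell_f(\zeta_j)+\frac{1+\eps_j}2\,\bar\ell_f(\zeta_j')\Big\}\ge b\,\E\Bw(\nu_T)-\frac32\,m\Delta .
\end{equation}
In the last step we used $\E\bar\ell_f(\zeta_j)=\Delta$, and the fact that $\bar\ell_f(\zeta_j')$ has conditional mean $e(f)\ge0$ given $(f,\eps)$.

\emph{Step 5: arbitrary classes.} Set
\[
k=\lceil(144A^2)^2\rceil,\qquad B_0=1+32A^5\sqrt{8k},\qquad m=m(n)=\max\{2,\lfloor n/k\rfloor\}.
\]
Let $B\ge B_0$, so that in particular $B\le2b$. We show that
\begin{equation}\label{eq:goal}
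\sup_{P\in\mathcal P_B}\mathcal E_{\widehat f}(P)\le C\,\Omega_{m(n)}+2\eta .
\end{equation}

Suppose first that $n\ge2k$. Then $u=\sqrt{2N/m}$ satisfies $288A^2\le u\le\sqrt{8k}$. The constant $\lambda$ of Lemma \ref{lem:sub} is thus at least $1/b$, and \eqref{eq:local} gives $\Lambda\le N\Omega_N/b$. Combining the lemma with \eqref{eq:subsample} and $m/N=2/u^2$, we find
\[
\frac{24B}{N}\,\Bw(\nu)\le96A^2\,\Omega_N+\frac{192A^2}{u}\Big(\Omega_m+\frac32\Delta\Big)\le(96A^2+1)\,\Omega_m+\Delta .
\]
For each value of $\eps$, choose a near-maximizer in the definition of $H$, and let $\nu$ be its law. Up to an arbitrarily small error, $H\le(24B/N)\Bw(\nu)-\Delta$. Hence $H\le(96A^2+1)\,\Omega_m$, and \eqref{eq:goal} follows from \eqref{eq:H}.

Suppose next that $n<2k$, so that $m=2$. Let $d_\infty$ be the diameter of $\mathcal F$ in the supremum norm. Every element of $\mathcal F$ has regret at most $4Bd_\infty$. Apply \eqref{eq:local} to two copies of a point $x$, and put $h=f(x)-g(x)$. Since $|h|\le2$ and $b\ge4$,
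\[
2\,\Omega_2\ge\tfrac14(2b|h|-2h^2)\ge\tfrac14\,b|h| .
\]
Thus $4Bd_\infty\le64\,\Omega_2$, and \eqref{eq:goal} holds again.

Since $n\le2k\,m(n)$, Theorem \ref{thm:lower} gives $\Omega_{m(n)}\le C\mathcal R_n$. With \eqref{eq:goal}, this proves the optimality of $\widehat f$. The same theorem gives $\Omega_n\le C\mathcal R_n$ and $\Omega_{m(n)}\le C\mathcal R_{kn}$. Finally, apply \eqref{eq:goal} at the sample sizes $n$ and $kn$, and note that $m(kn)=n$. We obtain
\[
\mathcal R_n\le C\,\Omega_{m(n)}\le C\,\mathcal R_{kn}\le C\,\Omega_n ,
\]
which completes the proof of (a).\qed

\subsection{Proof of Corollary \ref{cor:convex}}
The set $K_n$ is closed by the Arzel\`a--Ascoli theorem. By Theorems \ref{thm:fixed} and \ref{thm:deviation}, it suffices to show that $\Omega(K_n)$ is of order $n^{1-2/d}$.

Let $f_0(x)=\|x\|^2/(4\sqrt d)$, and let $\chi$ be a smooth function supported in $(-1/2,1/2)^d$ with $\chi(0)=1$. For a small $c=c(d)\le1/2$, all the functions
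\[
f_0(x)+cL^{-2}\sum_is_i\,\chi\{L(x-x_i)\},\qquad s\in\{-1,1\}^n,
\]
are convex and $1$-Lipschitz. Evaluate \eqref{eq:identity} at the vector $(f_0(x_i))_i$, and take $s_i=\operatorname{sign}Z_i$. This gives
\[
\Omega(K_n)\ge n\big(2c\sqrt{2/\pi}\,L^{-2}-c^2L^{-4}\big)\ge c\,n^{1-2/d}.
\]

For the upper bound, $K_n$ is the orthogonal sum of the constant vectors and its centered part $K_n^0$. Hence $\Omega(K_n)\le1+2\,\E\sup_{\theta\in K_n^0}\ip Z\theta$. The functions defining $K_n^0$ are bounded by $\sqrt d$, and their $t$-entropy in the supremum norm is at most $C_d\,t^{-d/2}$ \cite{Bronshtein}. Dudley's entropy bound, truncated at $n^{-2/d}$, gives for $d\ge5$
\[
\frac1n\,\E\sup_{\theta\in K_n^0}\ip Z\theta\le C_d\Big(n^{-2/d}+n^{-1/2}\int_{n^{-2/d}}^{\infty}t^{-d/4}\,dt\Big)\le C_d'\,n^{-2/d}.
\]
This matches the lower bound.\qed

\subsection{Proof of Corollary \ref{cor:density}}
Let $P$ be uniform and $L=\lceil n^{1/d}\rceil$. Fix a nonzero smooth function $\chi$ supported in $(0,1)^d$, with $\int\chi=0$ and $|\chi|\le1$. Let $\chi_j$ be its rescaled copy on the $j$th of the $L^d$ grid cells. For small $c$, the model contains $1+cL^{-\beta}\sum_js_j\chi_j$ for all signs $s_j$. Using $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, we get
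\[
\Omega_n(P)\ge\frac{cL^{-\beta}}n\sum_j\E\Big|\sum_{i\le n}\chi_j(X_i)\Big|-c^2L^{-2\beta}.
\]
There are at least $n$ cells, and each contains exactly one observation with probability bounded below in terms of $d$. For small $c$, the right side is therefore at least a positive multiple of $n^{-\beta/d}$. Now apply Theorem \ref{thm:lower} with $m=n$.\qed

\end{document}
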